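# Weber Correspondence Analysis: A Short Proof of the Two-Point Result

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A non-negative $n\times m$ matrix $W=\{w_{ij}\}$ defines a weighted bipartite graph with a vertex for each row and each column. Correspondence analysis draws this graph by minimizing the weighted sum of squared edge lengths, with the row points centered and orthonormalized [Gifi, 1990]. *Weber Correspondence Analysis* (WCA), which goes back to Heiser [1987], leaves the lengths unsquared.

De Leeuw and Michailidis [2003, Theorem 3] showed that on the line the optimal WCA drawing collapses to two points. Precisely, there is always an optimal two-point drawing, and if the minimum loss is positive then every optimal drawing puts the rows on two points. Their proof divides the configurations into polyhedral cones and examines the extreme rays.

Two other methods give results of this kind. The shortest we know slices a configuration into level sets, in the manner of Federer and Fleming [1960]. For graphs it appears in Friedman and Tillich [2004], Hein and Setzer [2011], and Jost and Zhang [2021]. The other groups the equal coordinates of a minimizer and perturbs the groups. Yang et al. [2019] do this for connected graphs with all vertices normalized, and theirs is the closest work to ours.

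In this note we write down a quadratic polynomial and check that, at an optimum with positive loss, each row point is one of its roots. There are two points because a quadratic has two roots. The check needs no ordering of the points, no cones, no level sets and no dimension count. Sections 2 and 3 contain the whole proof, and Section 6 compares it with the earlier ones.

## 2. Problem Formulation

Let $n\ge 2$ and $w_{ij}\ge 0$. Problem $\mathcal P$ is to minimize

$$\sigma(x,y)=\sum_{i=1}^n\sum_{j=1}^m w_{ij}\,|x_i-y_j|$$

over $x\in\mathbb R^n$ and $y\in\mathbb R^m$, subject to

$$\sum_{i=1}^n x_i=0,\qquad \sum_{i=1}^n x_i^2=1.$$

The minimum is attained by compactness. Indeed, the $x_i$ lie in $[-1,1]$, and moving each $y_j$ to the nearest point of that interval cannot increase the loss.

A feasible $x$ has both negative and positive elements. A vector with $s$ elements equal to $x_-$ and $n-s$ elements equal to $x_+>x_-$, where $0<s<n$, is feasible exactly when

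$$x_-=-\sqrt{\frac{n-s}{ns}},\qquad x_+=\sqrt{\frac{s}{n(n-s)}}.\tag{1}$$

For such a vector, let $u_j$ be the sum of the $w_{ij}$ over the rows placed at $x_-$, and let $v_j$ be the sum over the rows placed at $x_+$.

## 3. Two-Point Result

**Lemma 1.** *Suppose $(x,y)$ solves $\mathcal P$ and $\sigma(x,y)>0$. Then every $x_i$ is a root of*

$$q(t)=t^2-\gamma t-\frac1n,\qquad\text{where }\gamma=\sum_{i=1}^n x_i^3 .$$

*Proof.* The constraints give

$$\sum_i q(x_i)=0,\qquad \sum_i x_i\,q(x_i)=0 .$$

Move the points to $\tilde x_i=x_i+\epsilon q(x_i)$ and $\tilde y_j=y_j+\epsilon q(y_j)$. Then $\tilde x$ still sums to zero, and its sum of squares is $1+\epsilon^2Q$, where $Q=\sum_i q(x_i)^2$. Also

$$\tilde x_i-\tilde y_j=(x_i-y_j)\,\bigl[1+\epsilon(x_i+y_j-\gamma)\bigr].$$

For small $|\epsilon|$ all the brackets are positive, so $\sigma(\tilde x,\tilde y)=\sigma(x,y)+\epsilon c$, with $c$ independent of $\epsilon$. Take such an $\epsilon\neq0$ with $\epsilon c\le 0$. Dividing $\tilde x$ and $\tilde y$ by $\sqrt{1+\epsilon^2Q}$ gives a feasible pair with loss at most

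$$\frac{\sigma(x,y)}{\sqrt{1+\epsilon^2Q}} .$$

Since $\sigma(x,y)$ is positive and minimal, $Q=0$. □

**Theorem 2.** *Let $n\ge2$ and let $W$ be non-negative.*

*(a) If the minimum of $\mathcal P$ is positive, then in every solution $x$ takes exactly two values $x_-<0<x_+$. Moreover $y_j=x_-$ if $u_j>v_j$, and $y_j=x_+$ if $u_j<v_j$. If $u_j=v_j$, then either value is optimal for $y_j$.*

*(b) Whether or not the minimum is positive, $\mathcal P$ has a solution in which $x$ takes exactly two values and every $y_j$ is one of them.*

*Proof.* (a) By Lemma 1, $x$ takes at most two values, and it has elements of both signs. If $u_j\ge v_j$, write the part of the loss involving $y_j$ as

$$v_j\bigl(|y_j-x_-|+|y_j-x_+|\bigr)+(u_j-v_j)\,|y_j-x_-| .\tag{2}$$

Both terms are minimized at $y_j=x_-$, and the second is minimized only there if $u_j>v_j$. The case $u_j\le v_j$ is symmetric.

(b) If the minimum is positive, this follows from (a). If it is zero, take a solution and let $s$ be the number of $x_i\le0$. Send all non-positive elements of $x$ and $y$ to the value $x_-$ in (1), and all positive ones to $x_+$. Points that coincided still coincide, so the loss remains zero. □

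The value of the problem, found by de Leeuw and Michailidis [2003, Theorem 5], follows at once.

**Corollary 3.** *The minimum of $\mathcal P$ is*

$$\min_{I}\ \sqrt{\frac{n}{|I|\,(n-|I|)}}\ \sum_{j=1}^m\min\Bigl(\sum_{i\in I}w_{ij},\ \sum_{i\notin I}w_{ij}\Bigr),$$

*where $I$ ranges over the non-empty proper subsets of the rows.*

*Proof.* By Theorem 2(b) we need only consider two-valued $x$. Let $I$ be the set of rows at $x_-$. By (2) and its symmetric version, the best $y_j$ contributes $\min(u_j,v_j)(x_+-x_-)$. By (1), $x_+-x_-$ is the square root displayed above. □

## 4. Two Examples

The original theorem speaks of "the solution" of $\mathcal P$. It cannot be read as a statement about every solution without the two qualifications made in Theorem 2(a).

**Zero loss.** If $W$ is the identity matrix of order three, every feasible $x$ has loss zero when $y=x$. Some solutions therefore have three different row points.

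**Ties.** If $W=(1,1)'$, the two row points are $\pm1/\sqrt2$, and any $y_1$ between them is optimal. De Leeuw and Michailidis point out this freedom in the proof of their Theorem 5.

## 5. Additional Dimensions

This section is independent of the proof above. In $\mathbb R^p$ the row points form an $n\times p$ matrix $X$ with centered columns and $X'X=I$, and the loss is $\sum_{i,j}w_{ij}\|x_i-y_j\|$. De Leeuw and Michailidis [2003, Section 7] observed solutions with $p+1$ points in all their examples, but had no proof of this property. For general binary $W$ it already fails in the plane.

**Theorem 4.** *Let $p=2$, and let $W$ be the $7\times3$ binary matrix whose column $j$ has its ones in rows $2j-1$, $2j$ and $7$. Then every optimal drawing has at least four different row points.*

*Proof.* Put $x_7=0$ and

$$x_{2j-1}=x_{2j}=y_j=\tfrac1{\sqrt3}\bigl(\cos\tfrac{2\pi j}{3},\ \sin\tfrac{2\pi j}{3}\bigr),\qquad j=1,2,3.$$

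This drawing is feasible and has loss $\sqrt3<1.8$.

Now take a feasible drawing with at most three row points, and group equal rows into classes. The columns of $X$ and the constant unit vector are three orthonormal vectors, each constant on the classes. So there are exactly three classes, and these vectors span the same space as the class indicators. The projector onto this space has entries $1/n_a$ within a class of size $n_a$, and zero between classes. Hence the distance between classes of sizes $n_a$ and $n_b$ is $\sqrt{1/n_a+1/n_b}$. This is at least $\sqrt{2/3}$, because $n_a+n_b\le6$.

By the triangle inequality, each column contributes at least the largest distance among its three row points, and at least half the sum of the three distances. Call a column *split* if its row points do not all coincide. An unsplit column has all its row points at $x_7$, so some column is split. There are three cases.

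- Exactly one column is split. Then the class sizes are $5,1,1$, and this column meets all three classes. It contributes at least $\sqrt{6/5}+\sqrt{1/2}$.
- At least two columns are split, and some class is a single row. A column containing that row contributes more than $1$, and another split column contributes at least $\sqrt{2/3}$.
- At least two columns are split, and no class is a single row. Then the class sizes are $3,2,2$, and the loss is at least $2\sqrt{5/6}$.

In each case the loss exceeds $1.8$, so the drawing is not optimal. □

## 6. Discussion and Concluding Remarks

The shortest competing argument is the one by level sets. Let $J$ be the centering matrix, and let $\lambda$ be the least value of $\sigma(g,h)/\|Jg\|$ over binary vectors $g,h$ with $g$ non-constant. Then

$$\sigma(x,y)=\int\sigma(1_{x>t},1_{y>t})\,dt\ \ge\ \lambda\int\|J1_{x>t}\|\,dt\ \ge\ \lambda\|x\| .$$

This uses the co-area formula for the loss, a layer representation of $x$, and Minkowski's inequality, and it yields Theorem 2(b). For part (a) one must go on to analyze equality in Minkowski's inequality, and show that different level sets have non-proportional centered indicators. Lemma 1 replaces all these steps by one substitution, which uses only the factorization of $a^2-b^2$ and Pythagoras' theorem. Because $\epsilon$ can be arbitrarily small, it also applies unchanged to local minima with positive loss. The level-set argument has its own advantages: it needs no compactness, and it extends to other norms.

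The last step of Lemma 1, moving orthogonally to $x$ and then rescaling, is also the last step in Yang et al. [2019, Theorem 4]. To find a direction in which to move, they sort the values, form a partition matrix, linearize the loss, pass to a basis of a kernel and introduce a Lagrange multiplier. A rank count then bounds the number of values. Cristinelli et al. [2023] likewise perturb a function with three or more values to show that it is not an extreme point of a total variation ball. In Lemma 1 the direction is given by a formula, and the same formula bounds the number of values.

The polynomial itself is classical. The vector with elements $q(x_i)$ is the residual from regressing $x_i^2$ on $x_i$, and $nQ$ equals the kurtosis of $x$ minus its squared skewness minus one. Thus $Q\ge0$ is the inequality of Pearson [1916], in which equality characterizes two-point distributions. Perturbing by a square also recalls the familiar identity $a=\frac12\{a^2+(2a-a^2)\}$, used to show that the extreme points of $\{0\le a\le1\}$ in an operator algebra are projections. Our contribution is to use Pearson's quadratic as a direction of descent for the WCA loss, a use we have not seen elsewhere.
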